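# ESTIMATING THE DISTRIBUTION OF A COMPOUND CYCLIC POISSON PROCESS AT EVERY DEPTH OF ITS TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a compound cyclic Poisson process at time $t$ is estimated by plug-in from one realization on $[0,n]$. The period is known, $t$ and $n$ are at least one period, and the claims are positive. At any fixed confidence level, and for every intensity, claim law and threshold, the estimated tail probability attains the two-point lower bound at the true model, up to a factor in the observation time. This factor is of order $\log\ell$, where $\ell=\log(3+\theta n+n/t+t/n)$ and $\theta$ is the global intensity. No moment, smoothness or non-lattice condition is needed. If $n/t$ exceeds a constant times a power of $\ell$, the factor is constant, up to an additive error $(t/n)^p$ with any fixed $p$. No estimator attains the bound at all models and thresholds with a factor of smaller order than $\log\log\log n$. For a fixed model whose claim law has an atom at its upper endpoint, the logarithm of the estimate of the smaller tail is asymptotically normal, uniformly over all thresholds and over $t\le n/(\log n)^{21}$.

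2020 Mathematics Subject Classification: 62M09, 62G20, 62C20, 60F10.

Keywords and phrases: compound Poisson process, cyclic intensity function, aggregate claims, tail probability, local minimax.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity $\lambda$ is unknown, locally integrable and periodic with a known period $\tau$:
$$\lambda(s+\tau)=\lambda(s),\qquad s\ge0.\tag{1.1}$$
Put $\Lambda(t)=\int_0^t\lambda(s)ds$ and suppose that $\theta=\Lambda(\tau)/\tau>0$. Let the *claims* $X_1,X_2,\ldots$ be independent of each other and of $N$, with a common unknown law $F$ on $(0,\infty)$. The compound cyclic Poisson process is
$$Y(t)=\sum_{i=1}^{N(t)}X_i.\tag{1.2}$$
The data are the points $T_i$ of $N$ in $[0,n]$ and their claims. We call $(\lambda,F)$ a *model*.

Ruhiyat, Mangku and Purnaba [14] estimated the mean function $\mathbf EY(t)$ consistently. Mangku, Ruhiyat and Purnaba [12] studied the bias and variance of a modified estimator. Reserves and solvency limits, however, depend on
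$$G(t,y)=\mathbf P(Y(t)>y),$$
often for $y$ far above any total observed so far. Such probabilities have to be extrapolated by recombining individual claims. We ask whether the natural way of doing this is as accurate as the data permit.

The closest earlier work known to us is that of Pitts [13], who proved asymptotic normality of plug-in estimators of a fixed compound distribution in weighted supremum norms. Relative errors of empirical tail approximations for sums were studied under exponential moment conditions in [6] and [10]. Light and heavy tails are contrasted in [9]. Efficiency for the reverse problem, recovering $F$ from totals, is treated in [2].

Our benchmark is the Hellinger modulus of Donoho and Liu [5], evaluated at the true model as in Cai and Low [1]. For nonlinear problems this benchmark need not be attainable; see [3]. For $n,t\ge\tau$ we show that the plug-in estimator attains it at every model and threshold, up to an iterated logarithm in the observation time. We also show that some unbounded factor is necessary for every estimator. When the claims have an atom at a policy limit and $t\le n/(\log n)^{21}$, the variance formula of [12] extends to logarithms of tail probabilities, however small they are.

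Section 2 defines the estimator and states the theorems. Section 3 contains the lemmas, and Section 4 the proofs.

## 2. The Estimator and Results

As in [12], let $k_{t,\tau}=\lfloor t/\tau\rfloor$ and $t_r=t-k_{t,\tau}\tau$. The estimator of $\Lambda(t)$ used there is
$$\hat\Lambda_n(t)=\sum_iw(T_i),\qquad w(s)=\frac{k_{t,\tau}+\mathbf 1\{s\bmod\tau\le t_r\}}{k_{n,\tau}}\,\mathbf 1\{s<k_{n,\tau}\tau\}.$$
It is unbiased. With $\hat F_n$ the empirical law of the observed claims, define
$$\hat G_n(t,y)=\sum_{i\ge1}e^{-\hat\Lambda_n(t)}\frac{\hat\Lambda_n(t)^i}{i!}\,\hat F_n^{*i}((y,\infty)),\tag{2.1}$$
and set $\hat G_n=0$ if there are no claims.

The mean of the law in (2.1) is the estimator of [12]. When $\mathbf EX_1<\infty$, conditioning on the times shows that it is exactly unbiased, because $\hat\Lambda_n(t)=0$ if no claim is observed. The exponentially small bias term in [12, Theorem 1] is therefore absent.

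For finite measures let $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Let $\mathcal B_n(R)$ be the set of models $(\lambda',F')$ such that $\lambda'\ge0$ satisfies (1.1), $\operatorname{supp}F'\subset\operatorname{supp}F$, and
$$H^2\big(\lambda(s)ds\,F(dx),\ \lambda'(s)ds\,F'(dx)\big)\le R\quad\text{on }[0,n]\times(0,\infty).$$
Here $\lambda'=0$ is allowed. Put $\ell=\log(3+\theta n+n/t+t/n)$.

**Theorem 1** (Local optimality)**.** *Suppose that* (1.1) *and* (1.2) *hold,* $n,t\ge\tau$, $y\ge0$ *and* $0<\delta<1$.

(a) *There is a constant* $C$, *depending only on* $\delta$, *such that with probability at least* $1-\delta$ *there are two models in* $\mathcal B_n(C\log\ell)$ *whose tail probabilities* $G'$ *and* $G''$ *satisfy*
$$G'(t,y)\le\hat G_n(t,y)\le G''(t,y).\tag{2.2}$$

(b) *Let* $p\ge1$. *There is a constant* $C$, *depending only on* $\delta$ *and* $p$, *such that if* $n/t\ge C\ell^{33}$, *then with probability at least* $1-\delta$ *there are two models in* $\mathcal B_n(C)$ *with*
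$$G'(t,y)-(t/n)^p\le\hat G_n(t,y)\le G''(t,y)+(t/n)^p.\tag{2.3}$$

*In both parts the two models can be chosen to produce no claim larger than the largest observed one.*

To see why this is an optimality statement, measure errors on any increasing scale, for example that of $G$ or of $\log G$. Let $R=C\log\ell$, and let $\omega$ be the supremum of the distances from the true value to the values in $\mathcal B_n(R)$. By (2.2), the error of $\hat G_n$ is at most $\omega$ with probability at least $1-\delta$.

Conversely, periodicity gives $\mathcal B_n(R)\subset\mathcal B_{n/R}(4)$ when $n/R\ge\tau$. Two Poisson laws have Hellinger affinity $e^{-H^2/2}$, so Le Cam's two-point inequality applies. For each $\omega'<\omega$, every estimator based on $[0,n/R]$ errs by at least $\omega'/2$, with probability at least $e^{-4}/4$, under either the true model or one fixed alternative. This remains so if the estimator is told the two models in advance. The theorem does not assert that $\omega$ is small.

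Part (a) also covers quantiles of any order. Apply it at the supremum of the quantile over $\mathcal B_n(C\log\ell)$, and at thresholds increasing to its infimum. The estimated quantile lies between these two values with probability at least $1-2\delta$.

For the next result let $I=(y,\infty)$ if $G(t,y)\le1/2$, and $I=[0,y]$ otherwise. Let $P=\mathbf P(Y(t)\in I)$ and let $\hat P_n$ be its estimate from (2.1). Put
$$\phi(x)=\mathbf P(Y(t)+x\in I)/P-1,$$
and let $\mu_\phi$ and $\sigma_\phi^2$ be the mean and variance of $\phi(X_1)$.

**Theorem 2** (Asymptotic normality at every depth)**.** *Suppose that* (1.1) *and* (1.2) *hold for a fixed model in which* $F$ *has an atom at the upper endpoint of its support. Let*
$$V_n=\frac{\mu_\phi^2}{k_{n,\tau}}\big(k_{t,\tau}^2\theta\tau+(1+2k_{t,\tau})\Lambda(t_r)\big)+\frac{\sigma_\phi^2\Lambda(t)^2}{\Lambda(n)}.\tag{2.4}$$
*Then* $V_n^{-1/2}\log(\hat P_n/P)$ *converges in distribution to the standard normal law as* $n\to\infty$, *uniformly over* $y\ge0$ *and* $\tau\le t\le n/(\log n)^{21}$.

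Formula (2.4) is the leading variance term of [12] with $X_1$ replaced by $\phi(X_1)$. The theorem does not require $V_n$ to be small or bounded.

**Theorem 3** (An unbounded factor is necessary)**.** *Let* $t=\tau$, *let* $n\to\infty$ *through multiples of* $\tau$, *and put* $R_n=(\log\log\log n)/300$. *There are thresholds* $y_n$ *and finite families of models, with constant intensities at most* $1/\tau$ *and claims in* $(0,1]$, *with the following property. For every estimator, there is a model in the family under which it falls outside the interval spanned by the values of* $G(\tau,y_n)$ *on* $\mathcal B_n(R_n)$ *with probability at least* $1/2-o(1)$.

We do not determine the exact order between $\log\log\log n$ and $\log\log n$. The exponents $33$ and $21$ have not been optimized.

## 3. Some Technical Lemmas

Fix $\rho>0$, $y\ge0$ and a nonincreasing function $x:(0,\infty)\to[0,\infty)$. Later $x(s)$ will be the size of a claim of rank $s$. Let $J$ be an integer, larger than a suitable absolute constant, with $2^{-J}\le\rho\le2^J$. The letters $c$ and $C$ denote positive constants that may change from line to line.

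For a finite measure $\gamma$ on $(0,\infty)$ with mass $|\gamma|$, let $Q_\gamma$ be the law of a Poisson process $\xi$ with intensity $\rho\gamma$. Put $Y=\int x\,d\xi$ and $G(\gamma)=Q_\gamma(Y>y)$.

Write $\gamma\preceq\gamma'$ if $\gamma(0,s]\le\gamma'(0,s]$ for all $s$. We can generate $\xi$ from a Poisson process of rate $\rho$ through the map $u\mapsto\inf\{s:\gamma(0,s]\ge u\}$. This coupling shows that
$$\gamma\preceq\gamma'\quad\text{implies}\quad G(\gamma)\le G(\gamma').\tag{3.1}$$
For bounded $h>-1$,
$$\frac{dQ_{(1+h)\gamma}}{dQ_\gamma}=\exp\Big(\int\log(1+h)\,d\xi-\rho\int h\,d\gamma\Big).\tag{3.2}$$
By the Cauchy–Schwarz inequality, every event $E$ therefore satisfies
$$Q_{(1+h)\gamma}(E)^2\le Q_\gamma(E)\exp\Big(\rho\int h^2d\gamma\Big).\tag{3.3}$$

Call $\gamma$ *regular* if $|\gamma|\le2^{J+1}$ and, for some $\varepsilon>0$, we have $\gamma(0,\varepsilon)=0$, $\gamma\{\varepsilon\}\ge1$ and $M:=x(\varepsilon)>0$. In Lemmas 1–5, $\gamma$ is regular and $Q=Q_\gamma$.

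Let $A$ be one of the events $\{Y>y\}$ (the *upper case*) and $\{Y\le y\}$ (the *lower case*), chosen so that $Q(A)\le1/2$. Both events have positive probability. Define
$$L=-\log Q(A),\qquad f(\gamma')=\log Q_{\gamma'}(A),$$
$$\varphi(s)=\frac{Q(\xi+\delta_s\in A)}{Q(A)}-1,\qquad D=\rho\Big(\int\varphi^2d\gamma\Big)^{1/2}.$$
The function $\varphi$ has constant sign, and $|\varphi(s)|=Q(y-x(s)<Y\le y)/Q(A)$ is nonincreasing. The Mecke formula $\mathbf E\int g(s,\xi)\,\xi(ds)=\rho\int\mathbf Eg(s,\xi+\delta_s)\,\gamma(ds)$ for $g\ge0$ [11, Theorem 4.1] gives
$$\mathbf E\Big(\int g\,d\xi\,\Big|\,A\Big)=\rho\int g(1+\varphi)\,d\gamma.\tag{3.4}$$

Let $Q^\beta=Q_{e^{\beta x}\gamma}$ and $\Psi(\beta)=\rho\int(e^{\beta x}-1)d\gamma$, so that $dQ^\beta/dQ=e^{\beta Y-\Psi(\beta)}$. Comparing a conditioned law with such a tilt is classical; see [4]. We need a version that is free of lattice assumptions.

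**Lemma 1.** *Let* $K=C(J+\log(1+y/M))$ *in the upper case and* $K=CJ$ *in the lower case. There is* $\beta$, *nonnegative in the upper case and nonpositive in the lower case, with*
$$Z(\beta):=Q(A)e^{\beta y-\Psi(\beta)}\ge e^{-K}.$$
*Consequently* $Q(\cdot\,|A)\le e^KQ^\beta$.

**Proof.** Note that $Z(\beta)=\mathbf E^\beta(e^{-\beta(Y-y)};A)$. Put $q(\beta)=Q^\beta(Y>y)$. Differentiation and the Mecke formula give
$$q'(\beta)=\rho\int xe^{\beta x}Q^\beta(y-x<Y\le y)\,d\gamma=\mathbf E^\beta\int x\,\mathbf 1\{Y-x\le y<Y\}\,d\xi.$$

In the upper case, for $\beta\ge0$, the second expression is at most
$$(y+M)\,Q^\beta(y<Y\le y+M)\le(y+M)e^{\beta M}Z(\beta).$$
Define $\beta_1$ by $\rho e^{\beta_1M}=16(1+y/M)$. Chebyshev's inequality for the number of points at $\varepsilon$ gives $q(\beta_1)\ge3/4$. Since $q(0)\le1/2$, we have $\beta_1>0$. Integration over $[0,\beta_1]$ yields
$$1/4\le16(1+y/M)^2\rho^{-1}\max_{[0,\beta_1]}Z.$$

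In the lower case, for $\beta\le0$,
$$Q^\beta(y-x<Y\le y)\le\min(1,e^{-\beta x}Z(\beta))\le e^{-\beta x/2}Z(\beta)^{1/2}.$$
We have $q(-\infty)=0$ and $q(0)\ge1/2$. Integrating the first expression for $q'$ yields $1/2\le2\rho|\gamma|\sup_{\beta\le0}Z(\beta)^{1/2}$.

This proves the bound on $Z$ in both cases. The density of $Q(\cdot\,|A)$ with respect to $Q^\beta$ is $e^{-\beta(Y-y)}\mathbf 1_A/Z(\beta)\le e^K$. ∎

The second bound below is a Poisson analogue of an inequality of Gotsman and Linial [7] for threshold functions.

**Lemma 2.** *We have* $D^2\ge\rho(L-K)$ *and* $D^2\ge c\rho$.

**Proof.** By Lemma 1 and (3.4),
$$L-K\le\beta\mathbf E(Y|A)-\Psi(\beta)=\rho\int\{\beta x(1+\varphi)-e^{\beta x}+1\}\,d\gamma.$$
The integrand is at most $(1+\varphi)\log(1+\varphi)-\varphi\le\varphi^2$. This gives the first bound.

For the second we show that $\rho\int\varphi^2d\gamma\ge c$. Write $\gamma=\gamma_1+\gamma_2$, where $\gamma_1$ is the leftmost part with $\rho|\gamma_1|=\min(1/10,\rho|\gamma|)$, splitting an atom if necessary. For some $b$, we have $x\ge b$ on $\gamma_1$ and $x\le b$ on $\gamma_2$. Write $\xi=\xi_1+\xi_2$ accordingly, and let $E=\{\xi_1=0\}$.

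If $Q(E|A)\le1/2$, the Mecke formula gives $\rho\int\varphi\,d\gamma_1\ge2/5$, and Cauchy–Schwarz finishes the proof.

Suppose that $Q(E|A)>1/2$. Define $Y_2,A_2,\varphi_2$ from $\xi_2$, using the same tail as for $A$. Let $\mu_2$ and $\sigma_2^2$ be the mean and variance of $Y_2$. From $Q(A)\ge Q(E)Q(A_2)>Q(A)/2$ we obtain
$$0<Q(A_2)<0.6,\qquad|\varphi|\ge|\varphi_2|/2.$$
In particular $\sigma_2>0$, so $\rho|\gamma_1|=1/10$. Moreover,
$$\Delta:=|\mathbf E(Y_2|A_2)-\mu_2|=\rho\int x|\varphi_2|\,d\gamma_2\le\sigma_2\Big(\rho\int\varphi_2^2\,d\gamma_2\Big)^{1/2}.$$
It suffices to show that either $\Delta\ge c\sigma_2$, or $|\varphi_2|\ge1/2$ on $\gamma_1$.

If $b\le10\sigma_2$, the fourth central moment of $Y_2$ is at most $103\sigma_2^4$. By Hölder's inequality, $\mathbf E|Y_2-\mu_2|\ge c\sigma_2$. The absolute value of the integral of the centered quantile function over a tail of mass $u$ is concave in $u$. It vanishes at $0$ and $1$ and has maximum $\mathbf E|Y_2-\mu_2|/2$. Since $Q(A_2)<0.6$, it follows that $\Delta\ge\mathbf E|Y_2-\mu_2|/3$.

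Finally suppose that $b>10\sigma_2$ and $\Delta<\sigma_2$. In the upper case $y<\mu_2+\sigma_2$, so $Q(Y_2>y-b)\ge80/81$. In the lower case Chebyshev's inequality gives $y<\mu_2+2\sigma_2$. Then $\mathbf E(y-Y_2|A_2)<3\sigma_2$, so $Q(Y_2\le y-b\,|A_2)\le0.3$. In both cases $|\varphi_2|\ge1/2$ on $\gamma_1$. ∎

The next lemma is the main tool. It says that, conditionally on $A$, every count is almost as concentrated as a Poisson variable. For a Borel set $B$ put
$$m_B=\mathbf E(\xi(B)|A),\qquad v_B=\rho\int_B(1+|\varphi|)\,d\gamma,\qquad g_B(u)=\log\mathbf E\big(e^{u(\xi(B)-m_B)}\big|A\big).$$

**Lemma 3.** *Let* $\gamma(B)\ge1$.

(a) *For* $|u|\le1/J$, *we have* $g_B(u)\le CJu^2v_B+2^{-J}D$.

(b) *If* $\rho\gamma(B)\le\sqrt\rho$ *and* $L\le4p\log(1/\rho)$, *then* $g_B(u)\le C_pu^2v_B$ *for* $|u|\le1$.

**Proof.** Write $U=\xi(B)$, $m=m_B$ and $g=g_B$. Note that $v_B\ge\max(m,\rho)$ and
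$$g(u)\le\mathbf E(e^{uU}-1-uU\,|A)\le u^2\,\mathbf E(U^2e^{|u|U}|A).\tag{3.5}$$

(a) Under $Q^\beta$, $U$ is Poisson with some mean $\mu$. Jensen's inequality and Lemma 1 give, for all real $u$,
$$um\le\log\mathbf E(e^{uU}|A)\le K+\mu(e^u-1).$$
The choice $u=-1$ shows that $\mu\le2(K+m)$. For $|u|\le1$, the choice $-u$ shows that $u(\mu-m)\le K+u^2\mu$. Hence
$$g(u)\le2K+2u^2\mu\le6K+4u^2m,\qquad|u|\le1.\tag{3.6}$$
In the upper case, $A$ requires more than $y/M$ points. By (3.4),
$$y/M\le\rho|\gamma|+D|\gamma|^{1/2}.\tag{3.7}$$
If in this case $y/M\ge2^{4J}$, then (3.7) gives $2^{-J}D\ge(y/M)^{1/2}\ge6K$, and (3.6) proves the claim. We may therefore assume that $K\le CJ$.

Suppose that $m\ge J$. Put $u_0=\sqrt{J/m}$ and $u_1=u_0/J$. For $|u|\ge u_0$, (3.6) suffices. For $|u|\le u_0$, convexity and (3.6) give $g(u)\le C|u|/u_1$. If $|u|\ge u_1/2$, this is at most $Cu^2/u_1^2=CJu^2m$. It also shows that $\mathbf E(e^{u_1|U-m|}|A)\le C$. For $|u|\le u_1/2$ we then have
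$$g(u)\le u^2\,\mathbf E\big((U-m)^2e^{u_1|U-m|/2}\big|A\big)\le Cu^2/u_1^2.$$

Suppose that $m<J$. By (3.6), $\mathbf E(e^U|A)\le e^{C_1J}$. In the last expectation in (3.5), the values $U\le(2C_1+2)J$ contribute at most $CJm$. For larger values, $U^2e^{U/J}\le Ce^Ue^{-(C_1+1)J}$, so they contribute at most $Ce^{-J}\le C\rho$.

(b) In the same expectation, the values $U\le8p+2$ contribute at most $C_pm$. For $i>8p+2$ we have $Q(U=i|A)\le\rho^{-4p}\rho^{i/2}/i!\le\rho/i!$. These values contribute at most $C\rho$. ∎

**Lemma 4.** *Let* $B_i$ *be finitely many disjoint sets with* $\gamma(B_i)\ge1$, *and let* $\pi_i>0$ *with* $\sum\pi_i\le1$. *Let* $\kappa_i=J$, *or* $\kappa_i=1$ *if Lemma* 3(b) *applies to* $B_i$. *If* $h=\sum h_i\mathbf 1_{B_i}$ *and* $|h_i|\le\pi_i/(2\kappa_i)$, *then*
$$\Big|f((1+h)\gamma)-f(\gamma)-\rho\int\varphi h\,d\gamma\Big|\le C\sum_i\frac{\kappa_i}{\pi_i}h_i^2v_{B_i}+2^{-J}D.$$
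*The constant depends on* $p$ *if Lemma* 3(b) *is used.*

**Proof.** Put $u_i=\log(1+h_i)$, so that $|u_i|\le2|h_i|$ and $|u_i-h_i|\le h_i^2$. By (3.2),
$$f((1+h)\gamma)-f(\gamma)=\log\mathbf E\big(e^{\sum u_i\xi(B_i)}\big|A\big)-\rho\int h\,d\gamma.$$
By the inequalities of Jensen and Hölder, the logarithm lies between $\sum u_im_{B_i}$ and $\sum u_im_{B_i}+\sum\pi_ig_{B_i}(u_i/\pi_i)$. By (3.4), $\sum h_im_{B_i}-\rho\int h\,d\gamma=\rho\int\varphi h\,d\gamma$. Now apply Lemma 3. ∎

**Lemma 5.** *There are measures* $\gamma',\gamma''\ll\gamma$, *within Hellinger distance* $1$ *of* $\gamma$, *such that* $f(\gamma)-f(\gamma')$ *and* $f(\gamma'')-f(\gamma)$ *are both at least* $J^{-3}\min(D,D^2/\rho)$.

**Proof.** For $s\ge\varepsilon$ put $b(s)=\rho\,\gamma(0,s]^{-1/2}\int_{(0,s]}|\varphi|\,d\gamma$. By monotonicity, $\rho|\varphi(s)|\le b(s)\gamma(0,s]^{-1/2}$. Since $\gamma\{\varepsilon\}\ge1$,
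$$D^2\le(\sup b)^2\int\frac{\gamma(ds)}{\gamma(0,s]}\le(\sup b)^2(1+\log|\gamma|)\le J(\sup b)^2.$$
Choose $s$ with $b=b(s)\ge D/(2\sqrt J)$. Put $z=J^{-2}\min(1,D/\rho)$. By Lemma 2, $z\ge J2^{-J}$.

Apply Lemma 4 to $h=\pm z\,\gamma(0,s]^{-1/2}\mathbf 1_{(0,s]}$. These measures are within distance $z$ of $\gamma$. The two linear terms are $zb$ and $-zb$. The remainder is at most
$$CJz^2(\rho+b)+2^{-J}D\le Cz(D+b)/J.$$
For large $J$, $f$ therefore moves by at least $zD/J$ in each direction. ∎

The last lemma will be applied only to the largest claims. Its logarithmic cost parallels the result of Groeneboom and Pyke [8] on convex minorants. Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)$ with first point $\varepsilon$, and let $\mathrm{Leb}$ denote Lebesgue measure.

**Lemma 6.** *Let* $\delta>0$ *and* $S=2^{j_0}$, *where* $j_0$ *is large in terms of* $\delta$. *With probability at least* $1-\delta$, *we have* $\varepsilon<S$ *and there are measures* $\gamma^\pm$, *determined by the points of* $\Pi$ *in* $(0,2S]$, *such that:*

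(i) $\gamma^\pm(0,\varepsilon)=0$, $\gamma^\pm\{\varepsilon\}\ge1$, $\gamma^\pm(0,S]\le2S$, *and* $\gamma^\pm=\mathrm{Leb}$ *on* $(S,\infty)$;

(ii) $\gamma^-(0,s]\le\Pi(0,s]\le\gamma^+(0,s]$ *for* $s\le2S$;

(iii) $H^2(\gamma^\pm,\mathrm{Leb})\le C_\delta j_0$.

**Proof.** Let $\Delta_j=\sup_{s\le2^j}|\Pi(0,s]-s|$. Doob's inequality gives $\mathbf E\Delta_j^2\le2^{j+2}$. Let $\chi$ interpolate linearly between $\chi(0)=0$ and the values $\ch(2^j):=\chi(2^j)=1+\Delta_{j+1}$, $0\le j\le j_0$, and let it be constant after $S$. Then $\chi$ is nondecreasing, $\mathbf E\int\chi'^2\le Cj_0$, and $|\Pi(0,s]-s|\le\chi(s)$ for $1\le s\le2S$.

With probability at least $1-\delta$ we have $\int\chi'^2\le C_\delta j_0$, $\chi(S)\le S/4$ and $\varepsilon+\chi(\varepsilon)+\chi(1)\le C_\delta<S$. Put $\Gamma(s)=\max_{u\le s}(u-\chi(u))$, and for $s\ge\varepsilon$ define
$$\gamma^+(0,s]=s+\chi(s)+\chi(1),\qquad\gamma^-(0,s]=\max(1,\Gamma(s)).$$
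Both measures vanish on $(0,\varepsilon)$.

Property (ii) holds because $\Pi(0,s]$ is nondecreasing, $\Pi(0,1]\le\chi(1)$, and $\chi(s)\ge s$ for $s\le1$. Property (i) follows from $\chi(S)\le S/4$, which gives $\Gamma(s)=s-\chi(S)$ for $s\ge S$.

For $\gamma^+$, (iii) follows from $(\sqrt{1+\chi'}-1)^2\le\chi'^2$. On a maximal interval where $\Gamma$ is constant, the average of $\chi'$ is at least one, so the length of the interval is at most the integral of $\chi'^2$ over it. Elsewhere $\Gamma'=1-\chi'$. Hence $H^2(d\Gamma,\mathrm{Leb})\le\int\chi'^2$. Passing from $d\Gamma$ to $\gamma^-$ moves only one unit of mass. ∎

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Constants may now depend on $\delta$ and, in part (b), on $p$. "With high probability" means outside an event of probability at most $\delta/100$.

*Step 1. Reduction to ranks.* Put $a=\Lambda(n)$, $\rho_0=\Lambda(t)/a$ and $\hat\rho=\hat\Lambda_n(t)/N(n)$. Since $n,t\ge\tau$,
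$$a\le2\theta n,\qquad t/(4n)\le\rho_0\le4t/n,\qquad0\le w\le4\rho_0.$$
Given $N(n)\ge1$, $\hat\rho$ is an average of $N(n)$ independent variables $w(T_i)$ with mean $\rho_0$. Thus
$$\mathbf E\big((\hat\rho/\rho_0-1)^2;\,N(n)\ge1\big)\le6/a.\tag{4.1}$$

If $a$ is below a constant, take both models to be $(\lambda\hat\Lambda_n(t)/\Lambda(t),\hat F_n)$, with zero intensity if $N(n)=0$. Its squared distance from the truth is at most $a+4N(n)$, which suffices. Otherwise, with high probability, $\hat\rho$ lies between the two numbers $\rho_\pm=\rho_0(1\pm C/\sqrt a)\in[\rho_0/2,2\rho_0]$.

Let $x(s)=F^{-1}(1-s/a)$ for $s<a$, and $x(s)=0$ for $s\ge a$. We may represent the observed claims as the values of $x$ at the points of $\Pi$ in $(0,a)$. Then $\hat G_n(t,y)$ is $G(\Pi)$ computed with $\rho=\hat\rho$, and this quantity is nondecreasing in $\rho$.

Fix $\rho\in\{\rho_-,\rho_+\}$. A measure $\gamma$ defines a model as follows: $\lambda'$ is a multiple of $\lambda$, and $\Lambda'(n)F'$ is the image under $x$ of $(\rho/\rho_0)\gamma$ restricted to $(0,a)$. The tail probability of this model is $G(\gamma)$. Taking images does not increase $H$, so its squared distance from the truth is at most $C(1+H^2(\gamma,\mathrm{Leb}))$.

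Let $J$ be the least integer above a large constant with $2^J\ge\max(a,\rho,1/\rho)$. Then $J\le C\ell$. All measures are henceforth restricted to $(0,2^J]$, which does not affect $G$. It suffices to find, with probability at least $1-\delta/3$, measures $\gamma_{\rm low}$ and $\gamma_{\rm up}$ that vanish on $(0,\varepsilon)$, lie within squared distance $R$ of $\mathrm{Leb}$, and satisfy
$$G(\gamma_{\rm low})-\eta\le G(\Pi)\le G(\gamma_{\rm up})+\eta.\tag{4.2}$$
For (a) we need $R=C\log J$ and $\eta=0$. For (b) we may assume that $\rho\le J^{-33}$, and we need $R=C$ and $\eta=2\rho^{2p}$.

*Step 2. Replacing the data by step densities.* In (a) take $j_0=\lceil70\log_2J\rceil$. In (b) take $j_0$ to be a large constant. Let $S=2^{j_0}$, and obtain $\gamma^\pm$ from Lemma 6 with $\delta/100$ in place of $\delta$. If $a\le2S$, these measures already satisfy (4.2). Assume that $a>2S$, so that they are regular.

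For $j_0\le j<J$, divide $I_j=(2^j,2^{j+1}]$ into $j^4$ equal bins. On each bin $B$ to the right of $2S$ put $h^0=\Pi(B)/\mathrm{Leb}(B)-1$. Put $h^0=0$ elsewhere. For $j_0<j<J$ let
$$b_j=\sup_{s\in I_j}\Big|\Pi(2S,s]-\int_{2S}^s(1+h^0)\Big|,$$
and let $b_J=0$. The difference inside the supremum vanishes at the ends of the bins. Doob's inequality on each bin gives $\mathbf Eb_j^4\le Cj^4(2^j/j^4)^2$. Put $h^1=2^{-j}b_{j+1}$ on $I_j$ and $h^1=0$ on $(0,S]$. Then
$$\mathbf E\int(h^1)^2\le C/j_0,\qquad\mathbf E(h^0\pm h^1)^2\le Cj^42^{-j}\ \text{ on }I_j.\tag{4.3}$$
By Chebyshev's inequality, with high probability
$$|h^0\pm h^1|\le\tfrac12j^{-6}2^{-j/4}\quad\text{on every }I_j.\tag{4.4}$$
For $j>j_0$, the mass of $h^1$ to the left of $I_j$ is at least $b_j$. Hence
$$(1+h^0-h^1)\gamma^-\preceq\Pi\preceq(1+h^0+h^1)\gamma^+.\tag{4.5}$$

Fix a sign, and write $\gamma=\gamma^\pm$ and $h=h^0\pm h^1$. Condition on the points in $(0,2S]$. This fixes $\gamma$, and with it $A,L,\varphi,D,f$, while the law of $h$ is unchanged.

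In (b), suppose that $L>4p\log(1/\rho)$. By (4.3), $\rho\int h^2\le1$ with high probability. Then (3.3) gives $|G((1+h)\gamma)-G(\gamma)|\le2\rho^{2p}$, so $\gamma$ itself serves in (4.2). In (b) we may therefore assume that $L\le4p\log(1/\rho)$.

Put $\kappa_j=1$ if $2^j\le J^4$, and $\kappa_j=J$ otherwise. The first alternative occurs only in (b), and there Lemma 3(b) applies to $I_j$ and to its bins. In all cases $\kappa_j\le2^{j/4}$.

*Step 3. The size of the error.* Let $\bar\varphi_j$ be the average of $\varphi$ over $I_j$, and put
$$D_0=\rho\Big(\sum_{j_0\le j<J}2^j\bar\varphi_j^2\Big)^{1/2},\qquad W=J^{12}\rho+2^{-J}D.$$
Then $v_{I_j}\le\rho2^j+D_02^{j/2}$. By (4.4), Lemma 4 applies with weight $j^{-6}$ for each bin of $I_j$. By (4.3), the sum in its remainder has expectation at most
$$C\sum_j\kappa_jj^{10}(\rho+D_02^{-j/2})\le C(J^{12}\rho+D_0).$$

The variable $\rho\int\varphi h^0$ is centered. Its variance is at most $\rho^2\int_{2S}^\infty\varphi^2\le2D_0^2$, since $|\varphi|\le|\bar\varphi_{j-1}|$ on $I_j$. Also $|\rho\int\varphi h^1|\le D_0\|h^1\|_2$. Thus, with high probability,
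$$|f((1+h)\gamma)-f(\gamma)|\le C_1(D_0+W),\tag{4.6}$$
where $C_1$ does not depend on $j_0$.

By (3.1) and (4.5), it is enough to move $f$ in either direction by the amount in (4.6), at bounded Hellinger distance from $\gamma$. We do this in the first two cases below. The third needs a different argument.

*Step 4. The case $D_0\ge W$.* Let $z=2C_1+2$ and $h'=\pm z\rho\bar\varphi_j/D_0$ on $I_j$. Then
$$\int h'^2=z^2,\qquad|h'|\le z2^{-j/2}\ \text{ on }I_j,\qquad\rho\int\varphi h'=\pm zD_0.$$
Apply Lemma 4 to the sets $I_j$ with weights $j^{-2}$. For large $j_0$ the remainder is at most
$$Cz^2(J^4\rho+2^{-j_0/8}D_0)+2^{-J}D\le2D_0.$$
So $f$ moves in either direction by at least $2C_1D_0\ge C_1(D_0+W)$.

*Step 5. The case $D_0<W$ and $D\ge J^{16}\rho$.* The right side of (4.6) is at most $2C_1(J^{-4}+2^{-J})D\le J^{-3}D$. Lemma 5 provides the required measures.

*Step 6. The case $D<J^{16}\rho$.* Lemma 2 gives $\rho\ge cJ^{-32}$, so this case does not occur in (b). Thus $S\ge J^{70}$. By Lemma 1 and (3.7), $K\le CJ$. Lemma 2 then gives
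$$L\le CJ+J^{32}\rho\le CJ^{33}\rho.\tag{4.7}$$

Let $\tilde\Pi$ agree with $\gamma$ on $(0,2S]$ and with $\Pi$ afterwards. Then $\Pi\preceq\tilde\Pi$ for the plus sign, and $\tilde\Pi\preceq\Pi$ for the minus sign. Put $\tilde x=\min(x,x(2S))\mathbf 1_{(S,\infty)}$, and let $\Sigma$ be its $L^2$ norm. Note that $0<x(2S)\le\Sigma/\sqrt S$.

For $u>2S$, let $s(u)$ be the $\lceil u-2S\rceil$-th point after $2S$ of the unrestricted process $\Pi$. Use Kolmogorov's inequality on dyadic ranges and Chebyshev's inequality. With high probability, for $\zeta=C/\sqrt S$,
$$|s(u)-u|\le\zeta u\ \text{ for all }u>2S,\qquad\Big|\int_{(2S,\infty)}x\,d(\Pi-\mathrm{Leb})\Big|\le C\Sigma.$$

Fix such data. Couple the sums $Y$ under $Q_{\tilde\Pi}$ and $Q_\gamma$ by sharing their points in $(0,2S]$ and matching $u$ with $s(u)$ afterwards. Their difference is compound Poisson. Its jumps are at most $x(2S)$ in absolute value, and its mean is at most $C\rho\Sigma$ in absolute value. Its variance is at most
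$$\rho\int_{2S}^\infty\big\{\tilde x((1-\zeta)u)^2-\tilde x((1+\zeta)u)^2\big\}\,du\le C\rho\zeta\Sigma^2.$$
By Bernstein's inequality, the difference is at most $C_2\rho\Sigma$ in absolute value, except with probability $2e^{-c\rho\sqrt S}$.

Put $\gamma_*=\gamma\pm2C_2(\tilde x/\Sigma)\,\mathrm{Leb}$, with the sign fixed in Step 2. This measure is regular, and $H(\gamma_*,\gamma)\le2C_2$. The sum of $\tilde x$ over the added or removed points has mean $2C_2\rho\Sigma$ and jumps in $[0,x(2S)]$. It exceeds half its mean, except with probability $e^{-c\rho\sqrt S}$. Since $x\ge\tilde x$, combining the two couplings gives
$$\pm\big(G(\gamma_*)-G(\Pi)\big)\ge-3e^{-c\rho\sqrt S}.\tag{4.8}$$

By (3.3) and (4.7), both $G(\gamma_*)$ and $1-G(\gamma_*)$ are at least $e^{-CJ^{33}\rho}$. Apply Lemmas 2 and 5 to $\gamma_*$, recalling that $\rho\ge cJ^{-32}$. Within distance one of $\gamma_*$, we can move $G$ in either direction by at least
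$$cJ^{-19}e^{-CJ^{33}\rho}.$$
This exceeds the error in (4.8), because $\rho\sqrt S\ge J^{35}\rho\ge cJ^3$. Hence (4.2) holds in this case too. All the measures constructed vanish on $(0,\varepsilon)$, which gives the last assertion of the theorem. ∎

**Proof of Theorem 2.** It suffices to argue along arbitrary admissible sequences $t=t_n$ and $y=y_n$. Keep the notation above, now with $\rho=\rho_0$. We have $a\asymp2^J\asymp n$.

Let $M$ be the upper endpoint of $F$, and let $S=2^{j_0}$ be the largest power of two with $2S<aF\{M\}$. Then $S\asymp n$ and $x=M$ on $(0,2S]$. Move all the mass of $\mathrm{Leb}$ and of $\Pi$ in $(0,2S]$ to the point $2S$. This changes no law of $Y$, and turns $\mathrm{Leb}$ into a regular measure $\gamma$. For this measure, $\varphi=\phi\circ x$ and
$$D^2=\rho^2a\,\mathbf E\phi(X_1)^2\ge cn\rho^2\phi(M)^2.\tag{4.9}$$

Use the bins of Step 2 to the right of $2S$. Treat $(0,2S]$ as one further bin, on which $h^0=\Pi(0,2S]/(2S)-1$ and $h^1=b_{j_0+1}/(2S)$. Define
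$$1+h^\pm=(\hat\rho/\rho)(1+h^0\pm h^1).$$
As in (4.5), with probability tending to one, $\hat G_n(t,y)$ lies between the two values $G((1+h^\pm)\gamma)$.

There are $O(J^4)$ bins. On each of them $\mathbf E(h^0\pm h^1)^2\le CJ^4/n$, and $\hat\rho/\rho-1=O_P(n^{-1/2})$ by (4.1). Apply Lemma 4 with all weights equal to $J^{-5}$. Since $\sum v_B\le C(\rho n+D\sqrt n)$, the remainder is
$$O_P\big(J^{10}(\rho+Dn^{-1/2})\big)=o_P(D).$$
Here we used $D\ge c\sqrt\rho$ and $J^{10}\sqrt\rho\to0$.

In the linear term, $h^1$ contributes $o_P(D)$ by (4.3). The product of $\hat\rho/\rho-1$ and $h^0\pm h^1$ contributes $O_P(J^2n^{-1/2}D)$. Let $\bar\varphi$ be the bin average of $\varphi$. The function $\varphi$ is monotone and is constant on the first bin. By (4.9),
$$\rho^2\int(\varphi-\bar\varphi)^2\le C\rho^2nJ^{-4}\phi(M)^2\le CJ^{-4}D^2.$$
We may therefore replace $\rho\int\varphi h^0d\gamma=\rho\int\bar\varphi\,d(\Pi-\mathrm{Leb})$ by $\rho\int\varphi\,d(\Pi-\mathrm{Leb})$. This gives
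$$\log\frac{\hat P_n}P=\rho\Big(\sum_{i=1}^{N(n)}\phi(X_i)-a\mu_\phi\Big)+(\hat\rho-\rho)a\mu_\phi+o_P(D).$$
Now $(\hat\rho-\rho)a=\hat\Lambda_n(t)-\rho N(n)+O_P(\rho)$ and $\rho|\mu_\phi|\le D/\sqrt a$. Hence
$$\log\frac{\hat P_n}P=\rho\sum_{i=1}^{N(n)}(\phi(X_i)-\mu_\phi)+\mu_\phi\big(\hat\Lambda_n(t)-\Lambda(t)\big)+o_P(D).$$

The main term is a centered Poisson sum with variance
$$\rho^2a\sigma_\phi^2+\mu_\phi^2\int_0^nw^2\lambda=V_n.$$
Since $\int_0^nw^2\lambda\ge\rho^2a$, we have $V_n\ge D^2$. By (4.9), the summands are bounded by $C\rho|\phi(M)|\le CD/\sqrt n$. The central limit theorem for Poisson sums now applies. ∎

**Proof of Theorem 3.** Put $q=n/\tau$ and
$$m=\lfloor\tfrac13\log\log q\rfloor,\qquad d=8^m,\qquad R=\frac{\log m}{200}.$$
For large $n$ we have $R\ge R_n$. For $1\le j\le m$ define
$$b_j=4^{m+j},\qquad w_j=q^{1/4}b_j^{-d},\qquad e_j=\tfrac1{12}(d+1)^{j-m-1}.$$
Note that $(2b_m)^{d+1}=q^{o(1)}$, so $w_j=q^{1/4-o(1)}$.

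A *large claim of type $j$* has size $1-e_j$. A *small claim of type $j$* has size $1/4+de_j\le1/3$. Take $y_n=d+1/4-e_1/2$.

We specify a model with constant intensity by the measure $\nu=\Lambda(n)F$. Let $s_j$ be its mass on large claims of types at most $j$. The measure $\nu_0$ has $s_j=(\sqrt{b_j}-2\sqrt R)^2$, and gives mass $w_j$ to the small claim of type $j$. For large $n$, it gives mass at least $b_j/2$ to the large claim of type $j$. Obtain $\nu_j$ from $\nu_0$ by adding mass $8\sqrt{Rb_j}$ to that large claim, so that $s_j$ becomes $(\sqrt{b_j}+2\sqrt R)^2$. All these measures have mass at most $q$.

Consider a model in the set $\mathcal B_n(R)$ of one of these $m+1$ models. Its measure $\nu'$ uses the same claim sizes. Its masses satisfy
$$|\sqrt{s_j'}-\sqrt{s_j}|\le\sqrt R,\qquad w_j'=w_j(1+o(1)),\qquad s_m'\le2b_m,\qquad\sum_jw_j'\le q^{1/4}.$$
Under this model, $Y(\tau)$ is compound Poisson with jump measure $\nu'/q$.

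Exactly $d$ large claims and one small claim of type $j$ exceed $y_n$ if and only if all the large claims have type at most $j$. These configurations have total probability
$$e^{-|\nu'|/q}\,\frac{q^{-d-1}}{d!}\sum_jw_j'(s_j')^d.$$
Any other way to exceed $y_n$ needs one of the following: at least $d+1$ large claims; $d$ large claims and at least two small ones; or $d-i$ large claims and at least $3i+1$ small ones, for some $1\le i\le d$. After multiplication by $d!\,q^{d+3/4}$, the probabilities of these three events are respectively at most
$$(2b_m)^{d+1}q^{-1/4},\qquad(2b_m)^dq^{-3/4},\qquad(2b_m)^d\sum_{i\ge1}(dq^{-5/4})^i.$$
All three tend to zero. Uniformly over these models, therefore,
$$d!\,q^{d+3/4}\,G'(\tau,y_n)=(1+o(1))\sum_{j=1}^m(s_j'/b_j)^d+o(1).\tag{4.10}$$

In the neighborhood of $\nu_0$, the sum in (4.10) is at most $m(1-\sqrt R\,4^{-m})^{2d}$, which tends to zero. In the neighborhood of $\nu_j$, $j\ge1$, it is at least one. The number $(2\,d!\,q^{d+3/4})^{-1}$ thus separates the interval belonging to $\nu_0$ from all the other intervals.

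The likelihood ratio of $\nu_j$ to $\nu_0$ depends only on the observed number of large claims of type $j$. Under $\nu_0$ these $m$ ratios are independent. Each has mean one and second moment at most
$$\exp\Big(\frac{64Rb_j}{b_j/2}\Big)=m^{0.64}.$$
Their average has variance at most $m^{-0.36}$. Hence the law of the data under $\nu_0$ and the equal mixture of its laws under $\nu_1,\ldots,\nu_m$ have total variation distance tending to zero. Under at least one of the $m+1$ models, any estimator falls on the wrong side of the separating number with probability at least $1/2-o(1)$. ∎
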